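\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Counting Fractional Symmetries of Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex quadratic program built on the Gram matrix of a dataset can be compressed along fractional symmetries, which need not come from any group. Each of them determines a subspace of the feature space. We bound the number of these subspaces for $n$ points spanning $\R^d$, with $d\ge2$ fixed. The maximum is $\Theta(n^{\lfloor d/2\rfloor})$. Exact symmetries already attain this order, and in odd dimension so do datasets with no nontrivial linear symmetry. Hyperplanes, or mirrors, behave differently. A dataset can have $\Omega(n)$ exact mirrors, but only $O(n^{2/3})$ fractional mirrors that are not exact. In the plane, more than $2n^{2/3}$ fractional mirrors force all of them to be exact. Conversely, we construct datasets with no nontrivial linear symmetry and $\Omega(n^{1/3})$ fractional mirrors, or $\Omega(n^{1/2})$ if positive real sample weights are allowed. The optimal exponent for mirrors remains open.
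\end{abstract}

\section{Introduction}
Many learning methods solve a convex quadratic program (QP) with one variable per example. Its quadratic term is the Gram matrix $Q=BB^T$ of the data. Lifting shrinks such a program by merging variables that can be given equal values at an optimum. Mladenov, Kleinhans and Kersting~\cite{MKK} showed that the merged variables need not form the orbits of a group. For the quadratic term it suffices that the matrix $X$ averaging over the classes commutes with $Q$. For $B$ of full column rank, they translated this into the condition $XB=BR$ with $R$ symmetric. They found solutions arising from rotations and from scalings, and left open the description of those that arise from no group.

How much does this extra freedom provide? Exact symmetries are scarce because they have to generate a finite group. Fractional symmetries are under no such obligation, so one might expect many more of them.

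Here we establish limits. Partitions with the same $R$ all refine a single equitable partition, so we count the matrices $R$, or equivalently their ranges. Fix $d\ge2$ and consider $n$ points spanning $\R^d$. First, we show that every such range is spanned by the centroids of a chain of faces of the convex hull. This gives the bound $O(n^{\lfloor d/2\rfloor})$, which exact symmetries attain. For odd $d$, datasets with no rotational or scaling symmetry attain it too. Second, we prove a rigidity theorem for ranges that are hyperplanes: for all but $O(n^{2/3})$ of them, the reflection in the hyperplane preserves the data. Thus sufficiently many fractional mirrors force a group to appear. Finally, we construct examples showing that the exponent $2/3$ cannot be lowered below $1/3$, or below $1/2$ for data with positive real weights.

After discussing earlier work, we restate fractional symmetry in terms of subspaces. We then prove the upper bounds and close with the constructions.

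\section{Prior Art}
Grohe et al.~\cite{GKMS} compressed linear programs by equitable partitions, and \cite{MKK} extended the method to convex QPs. Zhu and Chen~\cite{ZC} recently treated differentiable convex programs. The last two papers show by example that equitable partitions can be coarser than orbits. To our knowledge, neither the maximum number of fractional symmetries of a dataset nor a number that forces exact symmetry has been studied. Aguiar and Dias~\cite{AD} describe and compute the lattice of equitable partitions of a general network. In statistics, the averaging property used below is called self-consistency; see Tarpey and Flury~\cite{TF}.

Our proofs borrow several ideas. The fixed space of a symmetry group of a polytope is classically described by the barycentric subdivision, and we show that averaging alone suffices for this. The reduction to few circles in Thm.~\ref{thm:plane} is a standard kind of argument for Euclidean designs~\cite{DS}. Prop.~\ref{prop:circles} is related to the theorems of Lev~\cite{Lev} and Sj\"olin~\cite{Sj} on measures on one circle whose Fourier transforms vanish on lines. With several circles, the difficulty is that their contributions can cancel. Starting from a lowest nonvanishing term is also a key step of Agranovsky and Quinto~\cite{AQ}. Our examples combine polygons with equal projections, familiar from geometric tomography~\cite{GM}, with a parity twist in the spirit of Cai, F\"urer and Immerman~\cite{CFI}.

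\section{Exact and Fractional Symmetries of Datasets}
A {\bf dataset} is a finite set $S\subset\R^d$ with weights $w(x)>0$. It is {\bf unweighted} if $w=1$. A data matrix $B$ gives the dataset of its rows, weighted by multiplicity. Means are weighted unless stated otherwise, and all subspaces are linear. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

Let $P_U$ be the orthogonal projection onto a subspace $U$. The {\bf fibers} of $U$ are the nonempty sets $\{x\in S:P_Ux=y\}$. We call $U$ a {\bf fractional symmetry} if the fiber over each $y$ has mean $y$. Equivalently, the mean of every fiber lies in $U$. A {\bf fractional mirror} is a fractional symmetry of dimension $d-1$.

A {\bf linear symmetry} is an invertible linear map that permutes $S$ and preserves weights. This covers both the rotations and the scalings of \cite{MKK}. The dataset is {\bf asymmetric} if the identity is its only linear symmetry. A subspace is {\bf exact} if it is the fixed space of a group of orthogonal linear symmetries. An exact subspace is a fractional symmetry, since its fibers are unions of orbits and the mean of an orbit is fixed by the group. A mirror is exact if and only if the reflection in it is a linear symmetry.

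To connect this with QPs, recall that the {\bf partition matrix} $X$ of a partition replaces each entry of a vector by the average over its class. The partition is {\bf equitable} for $Q=BB^T$ if $XQ=QX$. For $B$ of full column rank, this holds if and only if $XB=BR$ for a symmetric matrix $R$ \cite[Thm.~2]{MKK}.

\begin{proposition}\label{prop:dict}
Let $B$ have full column rank. The symmetric matrices $R$ with $XB=BR$ for some partition matrix $X$ are exactly the projections $P_U$ onto fractional symmetries. The fibers of $U$ form the coarsest partition with $XB=BP_U$.
\end{proposition}
\begin{proof}
From $BR^2=X^2B=BR$ we get $R^2=R$, so $R=P_U$ for some $U$. Read row by row, $XB=BP_U$ says that the class of $x$ has mean $P_Ux$. So the fiber over $y$ is a union of classes, each with mean $y$. Conversely, if $U$ is a fractional symmetry, the partition into its fibers satisfies the equation.
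\end{proof}

For a linear term $c=Bu$, the lifting condition $Xc=c$ becomes $u\in U$. The coarsest equitable partition of the objective $(Q,c)$ is therefore a partition into fibers. Every fractional symmetry arises in this way: choose $u\in U$ whose inner products with the points of $P_US$ are distinct. So we are counting the different outputs of color refinement on these objectives.

\begin{example}
Take unit vectors $u_1,u_2\in\R^2$ with $\langle u_1,u_2\rangle=-1/3$. Let $S$ consist of the twelve points $x$ for which $\langle x,u_1\rangle$ and $\langle x,u_2\rangle$ are distinct elements of $\{-6,1,2,3\}$. On the fiber $\langle x,u_1\rangle=t$, the mean of $\langle x,u_2\rangle$ is $-t/3$. Hence this fiber has mean $tu_1$. So $\R u_1$, and likewise $\R u_2$, is a fractional mirror that reduces twelve variables to four. Neither is exact, because $\{-6,1,2\}$ is not symmetric about its mean.
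\end{example}

\begin{proposition}\label{prop:meet}
The intersection of two fractional symmetries $U_1,U_2$ is a fractional symmetry.
\end{proposition}
\begin{proof}
Let the rows of $B$ be the points of $S$, and let $X_i$ take weighted averages over the fibers of $U_i$. Then $X_iB=BP_{U_i}$, so $(X_1X_2)^jB=B(P_{U_1}P_{U_2})^j$. The $X_i$ are orthogonal projections for the weighted inner product on $\R^S$. Powers of a product of two orthogonal projections converge to the projection onto the intersection of their ranges. In the limit $XB=BP_{U_1\cap U_2}$, where $X$ averages over the finest common coarsening of the two partitions. Now read this row by row as above.
\end{proof}

\section{Limits of Fractional Symmetry}
We first count all fractional symmetries. We then prove rigidity in the plane, and combine the two results to treat mirrors in every dimension.

\medskip\noindent
{\bf Fractional Symmetries and the Convex Hull:}
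Although fibers run through the whole dataset, a chain of faces is enough to identify $U$. We use the Upper Bound Theorem~\cite{McM,Sta}: for fixed $e$, a simplicial $(e-1)$-sphere with at most $n$ vertices has $O(n^{\lfloor e/2\rfloor})$ facets.

\begin{theorem}\label{thm:count}
Fix $d\ge2$. {\bf (a)} Every dataset of at most $n$ points spanning $\R^d$ has $O(n^{\lfloor d/2\rfloor})$ fractional symmetries. {\bf (b)} For large $n$, some unweighted such dataset has $\Omega(n^{\lfloor d/2\rfloor})$ exact ones. {\bf (c)} For odd $d$ and large $n$, some unweighted asymmetric such dataset has $\Omega(n^{\lfloor d/2\rfloor})$ fractional symmetries.
\end{theorem}
\begin{proof}
{\bf (a)} Let $K=\operatorname{conv}S$. For a nonempty face $F$, possibly $K$ itself, let $c(F)$ be the mean of $S\cap F$. It lies in the relative interior of $F$.

Let $U$ be a fractional symmetry. Choose faces $G_0\subset\dots\subset G_j=P_UK$ of $P_UK$ with $\dim G_i=i$. Then $F_i=K\cap P_U^{-1}(G_i)$ is a face of $K$ that projects onto $G_i$. Since $S\cap F_i$ is a union of fibers, $c(F_i)\in U$. Thus $c(F_i)=P_Uc(F_i)$ lies in the relative interior of $G_i$. These $j+1$ points affinely span the affine hull of $P_UK$. As $S$ spans $\R^d$, it follows that
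\[
U=\operatorname{span}\{c(F_0),\dots,c(F_j)\}.
\]

It remains to count chains of faces. Put $e=\dim K\le d$. Each chain extends to a complete flag, and a complete flag has at most $2^{d+1}$ subchains. Triangulate the boundary of $K$ without new vertices, so that every proper face is a subcomplex. Given a complete flag $F'_0\subset\dots\subset F'_e=K$, choose successively simplices $T_0\subset\dots\subset T_{e-1}$ of the triangulation with $T_i\subseteq F'_i$ and $\dim T_i=i$. They determine the flag, because $F'_i=K\cap\operatorname{aff}T_i$. Each facet of the triangulation contains $e!$ such sequences. The Upper Bound Theorem gives the claim.

{\bf (b)} Let $m=\lfloor d/2\rfloor$ and $q\ge3$. In each of $m$ orthogonal planes of $\R^{2m}$, place a regular $q$-gon on the unit circle. Call the union $S_0$. Choose a reflection axis $L_i$ of each polygon and put $U=L_1\oplus\dots\oplus L_m$. The map $2P_U-I$ preserves $S_0$, so we have $q^m$ exact subspaces on $mq$ points. For odd $d$, add the last unit vector $e_d$ to $S_0$ and use $U\oplus\R e_d$.

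{\bf (c)} Choose distinct numbers $h_x>0$ for $x\in S_0$. Replace $x$ by the three points $(x,-3h_x)$, $(x,h_x)$, $(x,2h_x)$ of $\R^{2m+1}$. Their mean is $(x,0)$, so all $q^m$ subspaces $U\times\{0\}$ are fractional symmetries.

Since $S_0$ lies on a sphere, these vertical triples are the only collinear triples. A linear symmetry $M$ therefore maps the triple over $x$ to the triple over some $x'$. It preserves their order, because the two gaps have ratio $4:1$. Hence $Me_d=(h_{x'}/h_x)e_d$. As $M$ permutes a finite spanning set, it has finite order. So $h_{x'}=h_x$ and $x'=x$. Thus $M$ fixes every point.
\end{proof}

\medskip\noindent
{\bf Mirrors of Data on Concentric Circles:}
Identify $\R^2$ with $\mathbb C$ and consider the directional moments
\[
M_l(\theta)=\sum_{z\in S}w(z)\bigl(\Re(ze^{-i\theta})\bigr)^l .
\]
If the line at angle $\theta$ is a fractional mirror, summing fiber by fiber gives
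\begin{equation}\label{eq:crit}
M_l'(\theta)=l\sum_{z\in S}w(z)\bigl(\Re(ze^{-i\theta})\bigr)^{l-1}\Im(ze^{-i\theta})=0
\qquad(l\ge1).
\end{equation}
We need two elementary facts about zeros.
\begin{itemize}
\item[(Z1)] Suppose that the frequencies of a trigonometric polynomial all have the same parity and absolute value less than $k$. If it vanishes at $k$ angles distinct modulo $\pi$, it vanishes identically. Indeed, up to a nonvanishing factor it is a polynomial of degree less than $k$ in $e^{2i\theta}$.
\item[(Z2)] Let $x_1,\dots,x_p$ be distinct and nonzero, and let $f_1,\dots,f_p$ be polynomials of degree less than $p$. If $\sum_jf_j(s)x_j^s=0$ for $s=0,\dots,p^2-1$, then every $f_j$ is zero. Indeed, the sequences $s^ax_j^s$ with $0\le a<p$ form a basis of the solutions of a linear recurrence of order $p^2$.
\end{itemize}
The next statement does not depend on the number of points.

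\begin{proposition}\label{prop:circles}
Suppose that the nonzero points of a planar dataset lie on $p\ge1$ circles centered at the origin. If $k\ge2p^2$ distinct lines are fractional mirrors, then all $k$ are exact.
\end{proposition}
\begin{proof}
Let $r_1,\dots,r_p$ be the distinct radii and $\Theta$ the set of the $k$ angles. For $m\ge1$ put
\[
a_j(m)=\sum_{z\in S,\ |z|=r_j}w(z)(z/r_j)^m .
\]
The reflection at angle $\theta$ replaces this Fourier coefficient by $e^{2im\theta}\overline{a_j(m)}$. Call $m$ \emph{good} if $a_j(m)e^{-im\theta}$ is real for all $j$ and all $\theta\in\Theta$, and \emph{bad} otherwise. Fourier coefficients determine the weights on each circle, so it suffices to show that no $m$ is bad.

For bad $m\le l$ with $m\equiv l\pmod 2$, let
\[
c_m(l)=m\binom{l}{(l-m)/2}\sum_{j=1}^pa_j(m)r_j^l .
\]
Let $c_m(l)=0$ in all other cases, and put $g_l(\theta)=\sum_mc_m(l)e^{-im\theta}$. By the binomial theorem, $M_l'$ equals $2^{1-l}\Im g_l$ plus the corresponding terms for good $m$. Those terms vanish on $\Theta$. So Eq.~\ref{eq:crit} says that \emph{every $g_l$ is real on $\Theta$}.

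Suppose there is a bad frequency, and let $m_0$ be the smallest. Some $a_j(m_0)$ is nonzero. The Vandermonde matrix of $r_1^2,\dots,r_p^2$ is invertible, so $c_{m_0}(l_0)\ne0$ for some $l_0\in\{m_0,m_0+2,\dots,m_0+2p-2\}$. Let $m_1=m_0+2\delta$ be the largest frequency with $c_{m_1}(l_0)\neq0$. Then $0\le\delta\le p-1$.

Now take $l=m_0+2s$ with $0\le s<p^2$, and write
\[
h(\theta)=g_l(\theta)\,\overline{g_{l_0}(\theta)}=\sum_qh_qe^{-iq\theta}.
\]
Only even $q$ with $-2\delta\le q\le2s$ occur, and these satisfy $|q|<k$. Since $\Im h$ vanishes on $\Theta$, (Z1) shows that $h$ is real everywhere. Thus $h_q=\overline{h_{-q}}$, and in particular $h_q=0$ for $q>2\delta$.

If the largest frequency $m$ of $g_l$ exceeded $m_1$, we would have $h_{m-m_0}=c_m(l)\overline{c_{m_0}(l_0)}\ne0$ with $m-m_0>2\delta$. So all frequencies of $g_l$ lie in $[m_0,m_1]$. The identity $h_{2\delta}=\overline{h_{-2\delta}}$ now reads
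\begin{equation}\label{eq:ends}
c_{m_1}(l)=\gamma\,\overline{c_{m_0}(l)},
\qquad\text{where }\gamma=c_{m_1}(l_0)\big/\overline{c_{m_0}(l_0)}\ne0 .
\end{equation}

Put $f_-(s)=\prod_{t=0}^{\delta-1}(s-t)$ and $f_+(s)=\prod_{t=1}^{\delta}(m_0+s+t)$. Then
\[
\binom{l}{s-\delta}=\binom{l}{s}\frac{f_-(s)}{f_+(s)},
\]
with both sides zero if $s<\delta$. Hence Eq.~\ref{eq:ends} becomes
\[
\sum_{j=1}^p r_j^{m_0}\Bigl(m_1a_j(m_1)f_-(s)-\gamma m_0\overline{a_j(m_0)}f_+(s)\Bigr)(r_j^2)^s=0
\qquad(0\le s<p^2).
\]
By (Z2), for every $j$ we obtain the polynomial identity
\[
m_1a_j(m_1)f_-=\gamma m_0\overline{a_j(m_0)}f_+ .
\]
If $\delta>0$, evaluating at $s=0$ gives $a_j(m_0)=0$ for all $j$, a contradiction. If $\delta=0$, the identity says that every $a_j(m_0)$ is a real multiple of $c_{m_0}(l_0)$. In this case $g_{l_0}(\theta)=c_{m_0}(l_0)e^{-im_0\theta}$, which is real on $\Theta$. So $m_0$ is good, again a contradiction.
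\end{proof}

\medskip\noindent
{\bf Rigidity in the Plane:}
Many mirrors force the data onto few circles. This step uses the positivity of the weights.

\begin{theorem}\label{thm:plane}
If a planar dataset of at most $n$ points has more than $2n^{2/3}$ fractional mirrors, then all of them are exact.
\end{theorem}
\begin{proof}
We may assume that $S$ contains a point $x\ne0$. A fractional mirror either contains $x$ or is perpendicular to $x-y$ for another point $y\in S$. So the number $k$ of mirrors is at most $n$. From $2n^{2/3}<k\le n$ we get $n>8$. Hence $e=\lfloor\sqrt{2n}\rfloor$ satisfies $2e\le2n^{2/3}<k$.

By Eq.~\ref{eq:crit} and (Z1), $M_l$ is constant for $l<k$. The $l$-th powers of linear forms span the homogeneous polynomials of degree $l$. Therefore
\begin{equation}\label{eq:design}
\sum_{z\in S}w(z)f(e^{i\alp}z)=\sum_{z\in S}w(z)f(z)
\end{equation}
for every angle $\alpha$ and every polynomial $f$ of degree less than $k$ in $z,\bar z$.

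Since $(e+1)(e+2)/2>n$, some nonzero real polynomial $f$ of degree at most $e$ vanishes on $S$. Apply Eq.~\ref{eq:design} to $f^2$. The weights are positive, so $f$ vanishes on every rotation of $S$. Let $p$ be the number of distinct nonzero norms in $S$. Restricting $f$ to a line through the origin on which it is not identically zero shows that $2p\le e$.

Fix one of these norms, $r$. Choose a polynomial $q$ of degree $p-1$ that is $1$ at $r^2$ and $0$ at the other nonzero squared norms. For $1\le m\le k-2p+1$, Eq.~\ref{eq:design} applies to $q(|z|^2)z^m$. A rotation multiplies this polynomial by $e^{im\alpha}$, so
\[
\sum_{z\in S,\ |z|=r}w(z)z^m=0\qquad(1\le m\le k-2p+1).
\]
By the Vandermonde determinant, the circle of radius $r$ carries at least $k-2p+2>k/2$ points. Thus $p<2n/k$, and $2p^2<8n^2/k^2<k$. Prop.~\ref{prop:circles} completes the proof.
\end{proof}

\medskip\noindent
{\bf Mirrors in Every Dimension:}
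Mirrors in general position have so many intersections that Thm.~\ref{thm:count} limits their number. Mirrors whose normals share a plane are governed by Thm.~\ref{thm:plane}. A theorem of Beck~\cite{Beck} reduces everything to these two cases. In projective form it states that for every $e\ge3$ there is $\beta_e>0$ with the following property. Given $k$ distinct lines through the origin of $\R^e$, either some hyperplane contains at least $\beta_ek$ of them, or at least $\beta_ek^{e-1}$ distinct hyperplanes are spanned by subsets of them.

\begin{theorem}\label{thm:mirrors}
Fix $d\ge2$. Every dataset of at most $n$ points spanning $\R^d$ has $O(n^{2/3})$ fractional mirrors that are not exact.
\end{theorem}
\begin{proof}
We show by induction on $e\ge2$ that a subspace $E$ of dimension $e$ contains the normal lines of $O(n^{2/3})$ inexact fractional mirrors. Let $k$ be their number.

Suppose $e=2$ and $k>2n^{2/3}$. Every fiber of such a mirror $H$ lies in one slice $S\cap(y+E)$ with $y\in E^\perp$. Translated by $-y$, each slice is a planar dataset for which all $k$ lines $H\cap E$ are fractional mirrors. By Thm.~\ref{thm:plane}, the reflections preserve every slice and its weights. So the mirrors are exact, a contradiction.

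Now let $e\ge3$ and apply Beck's theorem to the normal lines. If a hyperplane of $E$ contains $\beta_ek$ of them, the induction hypothesis applies. Otherwise, taking orthogonal complements in $E$, at least $\beta_ek^{e-1}$ distinct lines are intersections of the hyperplanes $H\cap E$.

Project $S$ onto $E$, adding the weights of points that coincide. The result has at most $n$ points and spans $E$. Each $H\cap E$ is a fractional mirror of it. Indeed, a fiber of $H\cap E$ pulls back to a union of fibers of $H$, and on each of these the coordinate normal to $H$ has mean zero. Prop.~\ref{prop:meet} and Thm.~\ref{thm:count}(a) give
\[
\beta_ek^{e-1}=O(n^{\lfloor e/2\rfloor}).
\]
Finally, $\lfloor e/2\rfloor/(e-1)\le2/3$ for every $e\ge3$.
\end{proof}

By comparison, the datasets of Thm.~\ref{thm:count}(b) have $\Omega(n)$ exact mirrors. Thm.~\ref{thm:count}(c) shows that the restriction to hyperplanes is needed: an asymmetric dataset in $\R^3$ can have $\Omega(n)$ lines as fractional symmetries.

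\section{Illustration: Many Mirrors without Symmetry}
Could a bounded, or logarithmic, number of fractional mirrors already force an exact symmetry? The following datasets show that a power of $n$ is necessary.

\begin{theorem}\label{thm:examples}
For every $k\ge3$ there are asymmetric datasets spanning $\R^2$ with at least $k$ fractional mirrors that consist of {\bf (a)} $4k^3$ unweighted points, and {\bf (b)} $4k^2$ points with positive real weights.
\end{theorem}
\begin{proof}
Let $D$ be the dihedral group of order $2k$ generated by the reflections in the lines at angles $\pi j/k$. Let $a$ be the unit vector at angle $\pi/(3k)$. The orbit $Da$ has $2k$ points, and its angular gaps alternate between $2\pi/(3k)$ and $4\pi/(3k)$. So only the identity among orthogonal maps preserves $Da$ and fixes $a$. Consequently, every orthogonal map preserving $Da$ belongs to $D$.

With $k\ge3$ fractional mirrors, $M_2$ is constant by Eq.~\ref{eq:crit} and (Z1). Then $\sum_xw(x)xx^T$ is a positive multiple of $I$, and every linear symmetry is orthogonal. Below, $\lambda>0$ is so small that all displayed sums are distinct. We also require that distances between sums with the same $\gamma_1$ are smaller than all other distances. Sums with the same $\gamma_1$ form a \emph{cluster}, and orthogonal symmetries permute the clusters.

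{\bf (a)} Put $\eta(I)=-1$, and $\eta(\gamma)=1$ for all other $\gamma\in D$. Let
\[
S=\bigl\{\gamma_1a+\lambda\gamma_2a+\lambda^2\gamma_3a\;:\;\gamma_1,\gamma_2,\gamma_3\in D,\ \det(\gamma_2\gamma_3)=\eta(\gamma_1)\bigr\}.
\]
This set has $4k^3$ points. Fix a reflection $\sigma\in D$ with axis $L$, and split $D^3$ into blocks $\prod_{i=1}^3\{\gamma_i,\sigma\gamma_i\}$. All sums from one block have the same projection onto $L$. The determinant condition selects four of its eight triples. Among these, each coordinate takes each of its two values twice. Their mean therefore lies on $L$, so $L$ is a fractional mirror.

The offsets of a cluster from $\gamma_1a$ form a $D$-invariant set, so the cluster has centroid $\gamma_1a$. Hence every linear symmetry preserves $Da$. An offset has length $\lambda+\lambda^2$ exactly when $\gamma_2=\gamma_3$. This occurs in every cluster except the one at $a$. So a linear symmetry fixes $a$ and is the identity.

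{\bf (b)} Let $S=\{\gamma_1a+\lambda\gamma_2a:\gamma_1,\gamma_2\in D\}$. For $z=\gamma_1a+\lambda\gamma_2a$ put
\[
v(z)=\det(\gamma_1\gamma_2)\,(\lambda\gamma_2a-\gamma_1a),\qquad
w(z)=1+\tau\langle a,v(z)\rangle,
\]
with $\tau>0$ so small that all weights are positive. Fix $\sigma$ and $L$ as before, and use coordinates along and across $L$. In a block $\{\gamma_1,\sigma\gamma_1\}\times\{\gamma_2,\sigma\gamma_2\}$, the two summands are $(t_1,s_1y_1)$ and $(t_2,s_2y_2)$ with $s_1,s_2\in\{\pm1\}$. The determinant equals $s_1s_2$ up to a fixed sign. For constants $\alpha,\beta$ depending on the block, the weighted sum of the second coordinates is therefore
\[
\sum_{s_1,s_2}\Bigl(1+s_1s_2\bigl(\alpha+\beta(s_2y_2-s_1y_1)\bigr)\Bigr)(s_1y_1+s_2y_2)
=\beta\,(y_2^2-y_1^2)\sum_{s_1,s_2}s_1s_2=0 .
\]
So $L$ is a fractional mirror.

A linear symmetry $M$ permutes the unweighted cluster centroids $\gamma_1a$, so $M\in D$ and $v(Mz)=Mv(z)$. The vectors $v(z)$ span $\R^2$. Preservation of weights thus gives $M^Ta=a$, and $M=I$.
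\end{proof}

To pass to $\R^d$, add the points $e_j,2e_j,\dots,je_j$ for $j=3,\dots,d$, and replace $L$ by $L\times\R^{d-2}$. The dataset stays asymmetric. Indeed, a linear symmetry permutes the summands of the finest direct sum decomposition whose summands cover the data. These are the plane and the new axes, and the axes carry different numbers of points. Hence the largest number of inexact fractional mirrors is $\Omega(n^{1/3})$ for unweighted data and $\Omega(n^{1/2})$ for weighted data.

These examples also mark a limit of the kernel result of \cite{MKK}, which transfers \emph{counting} partitions to polynomial and RBF kernels. In a counting partition, all points of a class have the same norm. If the associated subspace is a mirror, a class can then contain only a point and its reflection, with equal multiplicities. So the mirror is exact, and no inexact mirror is covered by that result.

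\section{Conclusions}
In fixed dimension, passing from exact to fractional symmetry does not increase the maximum order $n^{\lfloor d/2\rfloor}$ of the number of subspaces available for lifting. It does change which datasets reach this order. Asymmetric ones can do so in every odd dimension, but not in the plane. Among mirrors, all but $O(n^{2/3})$ are exact.

Two questions remain. We have not determined the optimal exponent for inexact mirrors. It lies in $[1/3,2/3]$ for unweighted data and in $[1/2,2/3]$ for weighted data. Replacing $2p^2$ by $O(p)$ in Prop.~\ref{prop:circles} would give the exponent $1/2$ and settle the weighted case. We also do not know whether asymmetric datasets can reach the order $n^{d/2}$ in even dimensions $d\ge4$.

\end{document}
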